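\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\g}{\mathfrak g}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spr}{spr}

\title{The rank of coupling needed to synchronize limit cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical limit cycle oscillators in $\R^n$, $n\ge3$, are coupled diffusively
through a symmetric positive semidefinite matrix $L$. We determine the least
rank for which $L$ can always be chosen to make the synchronous cycle locally
stable at all large coupling strengths. For general exponentially stable
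cycles it is $n-1$. For cycles along which the largest instantaneous growth
rate of areas has negative mean, it is $1$ if $n$ is odd and $2$ if $n$ is
even. More precisely, every such cycle can be synchronized with a prescribed
rank $r\ge 1$ unless $r=1$ and $n$ is even, or $(n,r)$ is $(7,2)$ or $(8,3)$.
These exceptions come from vector cross products, and each is realized by a
polynomial vector field. If $L$ must be diagonal, the least rank for the same
class of cycles is $\lceil n/2\rceil$.
\end{abstract}

\section{Introduction}

Oscillators in physical and biological networks seldom interact through all
of their variables. A gap junction responds to a difference of voltages but
not to the gating variables, and two circuits may be joined by a single wire
\cite{PRK}. In models, the variables that take part in the interaction are
selected by a matrix $L$. Its rank is the number of scalar signals that one
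oscillator sends to another.

Much is known about synchronization when $L$ is given. Hale \cite{Hale97}
distinguished full from partial coupling and showed that in the second case
the dissipation of the individual systems matters. Conditional Lyapunov
exponents and the master stability function \cite{PC90,PC98} provide tests of
local stability, and convergence of the zero dynamics is the basis of global
results \cite{PN}. For limit cycles, Medvedev \cite{Med} proved that strong
coupling through a positive semidefinite $L$ synchronizes the network provided
that a certain quadratic form on $\ker L$ has a largest eigenvalue with
negative mean. He also observed that every nonzero such $L$ works for a
radially symmetric planar oscillator. In general the choice of $L$ matters:
computations for standard periodic models show that some single-variable
couplings succeed at large strength and others fail \cite{Jaf}. For particular
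classes of chaotic systems, synchronizing scalar signals have been designed
\cite{PDDY,GM}.

This paper treats $L$ as the unknown. Given a stable limit cycle, how small can
the rank of a synchronizing $L$ be made? We work in the setting of \cite{Med}:
$L$ is constant, symmetric and positive semidefinite, the coupling is strong,
and stability is local. We know of no earlier sharp bounds for this problem.

A stable cycle has one neutral direction and no unstable ones, so one might
expect one signal to suffice. We show that $n-1$ signals may be needed in
$\R^n$, even under the stability hypothesis of \cite{Med}. The answer changes
if that hypothesis is strengthened to the classical condition that areas
contract on average along the cycle (cf.\ \cite{Mul}). The criterion of
\cite{Med} then guarantees rank $\lceil n/2\rceil$ and, as we prove, no smaller
rank. Nevertheless, rank one is enough in odd dimensions and rank two in even
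ones. The reason is topological. If every coupling of rank $r\le n-2$ failed,
the dominant Floquet directions would define a continuous cross product of $r$
vectors in $\R^n$, and such products are rare \cite{Eck,Whi}. Conversely, from
each of the classical cross products with $r\le n-2$ we build an oscillator
for which all couplings of rank $r$ fail. Parity of the dimension also matters
in the generalized Kuramoto model \cite{CGO}, and a winding number argument
yields locking of planar oscillators under weak impulses \cite{BO}, but the
mechanisms there are different.

The construction of the examples borrows two ideas. One is to control a
continuum of systems by combining Lie brackets with the Stone--Weierstrass
theorem \cite{LK,LZ}. The other is that projecting matrices onto a subspace
changes the Lie algebra they generate, as in quantum Zeno dynamics \cite{Bur}.
We apply these ideas to the projections onto all subspaces at once.

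Section~\ref{sec.main} gives the hypotheses and the three theorems.
Section~\ref{sec.disc} discusses low dimensions, the exceptional ranks, and
the scope of the results. The theorems are proved in Section~\ref{sec.proof}.

\section{Assumptions and the main results}\label{sec.main}

\subsection{The local dynamics}

Let $f\in C^2(\R^n,\R^n)$, $n\ge2$, and let $u(t)$ be a nonconstant
$T$-periodic solution of
\begin{equation}\label{local}
\dot x=f(x).
\end{equation}
Put $A(t)=Df(u(t))$ and $v=\dot u/|\dot u|$. We call the cycle \emph{stable}
if $n-1$ of its Floquet multipliers lie in the open unit disc.

For a subspace $K\subset\R^n$, let $P_K$ be the orthogonal projection onto
$K$. The \emph{compression} of a matrix $M$ to $K$ is the operator
$M_K=P_KM|_K$. Exponentials and eigenvalues of such operators are taken on
$K$. To compare operators on different subspaces, we extend them by zero on
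$K^\perp$. The Grassmannian of $k$-dimensional subspaces is $\Gr_k$, the
spectral radius is $\spr$, and $e_1,\dots,e_n$ is the standard basis. Set
\begin{align*}
\mu(M,K)&=\max\{\xi^\top M\xi:\ \xi\in K,\ |\xi|=1\},\\
\alpha(M)&=\max\{\xi^\top M\xi+\zeta^\top M\zeta:\ \xi,\zeta\in\R^n
\text{ orthonormal}\}.
\end{align*}
Thus $\alpha(M)$ is the sum of the two largest eigenvalues of
$M^s=(M+M^\top)/2$. The stability hypothesis of \cite{Med} is
\begin{equation}\label{normal}
\int_0^T\mu_1(t)\,dt<0,\qquad \mu_1(t):=\mu\bigl(A(t),v(t)^\perp\bigr).
\end{equation}

\begin{df}
The cycle is \emph{area-contracting} if
\begin{equation}\label{area}
\gamma:=-\int_0^T\alpha(A(t))\,dt>0 .
\end{equation}
\end{df}

Let $\Phi(K):K\to K$ be the time-$T$ map of the compressed variational
equation
\begin{equation}\label{compressed}
\dot\xi=A(t)_K\,\xi,\qquad \xi\in K.
\end{equation}
It depends continuously on $K$. The following facts are standard
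(cf.\ \cite{Mul}).

\begin{lem}\label{lem.area}
Condition \eqref{area} implies \eqref{normal}, and \eqref{normal} implies
stability. Under \eqref{area}, if $\dim K\ge2$, the two eigenvalues of
$\Phi(K)$ of largest modulus, counted with multiplicity, satisfy
$|\nu_1\nu_2|\le e^{-\gamma}$.
\end{lem}

\begin{proof}
If independent solutions $\xi,\zeta$ of \eqref{compressed} span the plane
$E(t)\subset K$, then
\begin{equation}\label{liouville}
\frac{d}{dt}\log|\xi\wedge\zeta|=\tr A(t)_{E(t)}\le\alpha(A(t)).
\end{equation}
Apply this to a basis of an arbitrary plane over $j$ periods. It shows that
the norm of the second exterior power of $\Phi(K)^j$ is $O(e^{-j\gamma})$,
which gives the last claim.

The function $c=v^\top Av=\frac d{dt}\log|\dot u|$ has zero mean, and
$c+\mu_1\le\alpha(A)$. Hence \eqref{area} implies \eqref{normal}. Finally,
take $K=\R^n$ and $\xi=\dot u$. The trace in \eqref{liouville} is then at most
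$c+\mu_1$. So the map induced by the monodromy on $\R^n/\R\dot u(0)$, normed
by $|\dot u(0)\wedge\zeta|$, has norm at most $\exp\int_0^T\mu_1\,dt$.
\end{proof}

\subsection{The coupling operator}

The network consists of $N\ge2$ copies of \eqref{local}:
\begin{equation}\label{network}
\dot x^{(i)}=f(x^{(i)})+g\sum_{j=1}^N d_{ij}Lx^{(j)},\qquad i=1,\dots,N.
\end{equation}
We call $D=(d_{ij})$ \emph{admissible} if its rows sum to zero, the eigenvalue
$0$ is algebraically simple, and the other eigenvalues have negative real
parts. Examples are the negative Laplacians of connected graphs and the
dissipative matrices of \cite{Med}. Throughout, a \emph{coupling} is a nonzero
symmetric positive semidefinite $n\times n$ matrix $L$.

\begin{df}
A coupling $L$ \emph{synchronizes} the cycle if, for each admissible $D$, the
periodic solution $(u,\dots,u)$ of \eqref{network} is exponentially orbitally
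stable for all sufficiently large $g$. It \emph{desynchronizes} the cycle if,
for each admissible $D$ and all sufficiently large $g$, this solution has a
multiplier of modulus greater than one.
\end{df}

The next lemma is the periodic case of the familiar principle that strong
coupling leaves only the conditional exponents, or the zero dynamics
\cite{PC90,PN}. We include its short proof.

\begin{lem}\label{lem.limit}
Let the cycle be stable and $K=\ker L$. If $K=\{0\}$ or $\spr\Phi(K)<1$, then
$L$ synchronizes the cycle. If $\spr\Phi(K)>1$, then $L$ desynchronizes it.
\end{lem}

\begin{proof}
Let $\hat D$ be the restriction of $D$ to its range. The variational equation
of \eqref{network} splits into that of \eqref{local} and
\[
\dot y=(B(t)+gE)y,\qquad B=I_{N-1}\otimes A,\quad E=\hat D\otimes L .
\]
With $\Pi=I_{N-1}\otimes P_K$ we have $|e^{tE}-\Pi|\le Ce^{-\kappa t}$ for
$t\ge0$ and some $\kappa>0$. The principal matrix solution satisfies
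\[
Y_g(t)=e^{gtE}+\int_0^te^{g(t-s)E}B(s)Y_g(s)\,ds,
\]
so by Gronwall's inequality it is bounded on $[0,T]$ uniformly in $g>0$.
Define $Y$ by $Y(t)=\Pi+\int_0^t\Pi BY\,ds$. Subtraction gives
\[
|Y_g(t)-Y(t)|\le C'\Bigl(e^{-\kappa gt}+g^{-1}+\int_0^t|Y_g-Y|\,ds\Bigr).
\]
By Gronwall's inequality again, $Y_g(T)$ tends to
$Y(T)=I_{N-1}\otimes\Phi(K)P_K$ as $g\to\infty$. Both claims follow from
continuity of eigenvalues and the Andronov--Witt theorem.
\end{proof}

In the notation of \cite{Med},
$\mathsf L_1^s=\mathsf O^\top A^s\mathsf O-\frac c2I$, so the matrix
$\mathsf G$ of that paper represents $(A^s)_K-\frac c2I$. Since $c$ has zero
mean, the condition imposed there on a partial coupling is
\begin{equation}\label{medv}
J(K):=\int_0^T\mu(A(t),K)\,dt<0,\qquad K=\ker L .
\end{equation}
It is sufficient for synchronization because $|\Phi(K)|\le e^{J(K)}$.

\subsection{The main results}

We begin with cycles that are only assumed to be stable.

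\begin{thm}\label{thm.stable}
\textup{(i)} Every stable cycle in $\R^n$ is synchronized by a diagonal
coupling of rank $n-1$.

\textup{(ii)} For each $n\ge3$, some polynomial vector field on $\R^n$ has a
stable cycle, with $\mu_1(t)<0$ for all $t$, that is desynchronized by every
coupling of rank at most $n-2$.
\end{thm}

Call a rank $r$ \emph{exceptional} in dimension $n$ if
\begin{equation}\label{exceptional}
r=1\text{ and }n\ge4\text{ is even},\qquad\text{or}\quad (n,r)=(7,2),
\qquad\text{or}\quad (n,r)=(8,3).
\end{equation}
The following theorem is the principal result.

\begin{thm}\label{thm.main}
\textup{(i)} If $1\le r\le n$ is not exceptional, every area-contracting cycle
in $\R^n$ is synchronized by a coupling of rank $r$.

\textup{(ii)} If $n\ge4$ is even or $n=7$, some polynomial vector field on
$\R^n$ has a cycle, with $\alpha(A(t))<0$ for all $t$, that is desynchronized
by every coupling of exceptional rank.
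\end{thm}

In general, the couplings of small rank in part (i) must mix the variables,
and they cannot be detected by \eqref{medv}.

\begin{thm}\label{thm.diag}
\textup{(i)} If $n/2\le r<n$, every area-contracting cycle in $\R^n$ is
synchronized by a diagonal coupling of rank $r$ satisfying \eqref{medv}.

\textup{(ii)} For each $n\ge3$, some polynomial vector field on $\R^n$ has a
cycle, with $\alpha(A(t))<0$ for all $t$, such that every diagonal coupling of
rank less than $n/2$ desynchronizes it, and no coupling of rank less than
$n/2$, diagonal or not, satisfies \eqref{medv}.
\end{thm}

For $n\ge3$, the least rank that suffices for every cycle of a given class is
therefore as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & diagonal couplings & all couplings\\
\hline
stable cycles & $n-1$ & $n-1$\\
area-contracting cycles & $\lceil n/2\rceil$ & $1$ ($n$ odd), $2$ ($n$ even)\\
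\hline
\end{tabular}
\end{center}

\section{Discussion and examples}\label{sec.disc}

\subsection{Oscillators with two or three variables}

For $n=2$ we have $\alpha(A)=\tr A$, so a cycle is area-contracting exactly
when it is stable. By Theorem~\ref{thm.stable}, coupling through one of the
two variables then synchronizes it.

For $n=3$ the mechanism of Theorem~\ref{thm.main} is the hairy ball theorem.
In this dimension it is enough to know the averaged Jacobian
$\bar A=\int_0^TA(t)\,dt$. By convexity of $\alpha$, the hypothesis below
follows from \eqref{area}.

\begin{prop}
A stable cycle in $\R^3$ with $\alpha(\bar A)<0$ is synchronized by
$L=pp^\top$ for some unit vector $p$.
\end{prop}

\begin{proof}
For each plane $K=p^\perp$, Liouville's formula gives
$0<\det\Phi(K)=\exp\tr\bar A_K<1$. If $\spr\Phi(K)\ge1$, the two eigenvalues
of $\Phi(K)$ are therefore real and have different moduli. If this happened
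for all $p$, the dominant eigenline would be a continuous tangent line field
on $S^2$, which does not exist. Now apply Lemma~\ref{lem.limit}.
\end{proof}

\subsection{The exceptional ranks}

Let $V_{n,r}$ be the manifold of orthonormal $r$-frames in $\R^n$. A
\emph{continuous cross product} is a continuous map $V_{n,r}\to S^{n-1}$ whose
value is orthogonal to every vector of the frame. We use the following
classical result.

\begin{thm}[Eckmann \cite{Eck}, Whitehead \cite{Whi}; see also \cite{BG}]
\label{thm.cross}
Let $1\le r\le n-2$. A continuous cross product on $V_{n,r}$ exists if and
only if $(n,r)$ is in the list \eqref{exceptional}. In those cases it can be
taken to be the restriction of an alternating multilinear map.
\end{thm}

The three products are multiplication by $\sqrt{-1}$ in $\mathbb C^{n/2}$, the
product $p_1p_2$ of orthonormal imaginary octonions, and the product
$p_1(\bar p_2p_3)$ of orthonormal octonions.

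\begin{lem}\label{lem.line}
Let $1\le r\le n-2$. A continuous choice of a line $\ell(K)\subset K$ for all
$K\in\Gr_{n-r}$ exists if and only if $r$ is exceptional.
\end{lem}

\begin{proof}
Given $\ell$, the lines $\ell(\{p_1,\dots,p_r\}^\perp)$ form a line bundle
over $V_{n,r}$. This manifold is simply connected because $n-r\ge2$. So the
bundle has a unit section, and that section is a continuous cross product.
Conversely, evaluate an alternating cross product on an orthonormal basis of
$K^\perp$. The result is a unit vector in $K$, independent of the basis up to
sign.
\end{proof}

One consequence of Theorem~\ref{thm.main} is that the set of synchronizing
ranks need not be an interval. There is an oscillator in $\R^7$ that can be
synchronized with rank one and with rank three, but not with rank two. There
is one in $\R^8$ whose synchronizing ranks are exactly $2,4,5,6,7,8$.

\subsection{The scope of the results}

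The properties of the examples in the three theorems follow from strict
inequalities on compact sets, so they persist under $C^1$-small changes of the
vector field. The examples are obtained by approximation, and we have no
useful bound on their degrees. The proof of Theorem~\ref{thm.main}(i) does not
locate the coupling. For $r\le n-2$ it does give a rate: $K$ can be chosen
with $\spr\Phi(K)\le e^{-\gamma/2}$.

The negative statements concern symmetric couplings and large $g$. They do not
exclude synchronization at small or intermediate strength. Nor do they cover
nonsymmetric $L$, which lead to a noncompact family of oblique projections in
place of $P_K$.

\section{The proof of Theorems~\ref{thm.stable}--\ref{thm.diag}}
\label{sec.proof}

The positive statements are proved in \S\ref{ss.pos}. For the negative ones,
we show in \S\ref{ss.rot} that rotations can be made to act almost
independently on different compressions. In \S\ref{ss.real} we use this to
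build limit cycles with approximately prescribed maps $\Phi(K)$. The three
examples are assembled in \S\ref{ss.ex}.

\subsection{The existence of synchronizing couplings}\label{ss.pos}

\begin{proof}[Proof of Theorem~\ref{thm.stable}\textup{(i)}]
Stability and Liouville's formula give $\int_0^T\tr A\,dt<0$. Hence
$\int_0^TA_{ii}\,dt<0$ for some $i$, that is, $0<\Phi(\R e_i)<1$. Apply
Lemma~\ref{lem.limit} to $L=I-e_ie_i^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}\textup{(i)}]
The cases $r=n$ and $r=n-1$ follow from Lemma~\ref{lem.limit} and
Theorem~\ref{thm.stable}(i). Let $r\le n-2$, and suppose that
$\spr\Phi(K)>e^{-\gamma/2}$ for all $K\in\Gr_{n-r}$. By Lemma~\ref{lem.area},
$|\nu_1|>|\nu_2|$ for every such $K$. Thus $\nu_1$ is real and simple, and its
eigenline $\ell(K)\subset K$ depends continuously on $K$. This contradicts
Lemma~\ref{lem.line}. So $\spr\Phi(K)\le e^{-\gamma/2}<1$ for some $K$, and
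$L=I-P_K$ synchronizes the cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.diag}\textup{(i)}]
Since $n-r\le n/2$, there are two mutually orthogonal coordinate subspaces
$K_1,K_2$ of dimension $n-r$. Then $\mu(A,K_1)+\mu(A,K_2)\le\alpha(A)$, so
$J(K_1)+J(K_2)\le-\gamma$. One of the two subspaces satisfies \eqref{medv}.
\end{proof}

\subsection{The compressions of rotations}\label{ss.rot}

From now on $n\ge3$. Let $X$ be the disjoint union of $\Gr_2,\dots,\Gr_n$. Its
last component is the single point $\R^n$, and we call its other points
\emph{proper}. A \emph{section} is a continuous assignment of an operator
$\sigma(K):K\to K$ to each $K\in X$. Sections form a unital Banach algebra
under pointwise operations and the supremum norm. Each matrix $M$ defines the
section $\widehat M(K)=M_K$. As in any Banach algebra,
\begin{align}
\exp(\sigma_1+\dots+\sigma_m)&=\lim_{j\to\infty}
\bigl(e^{\sigma_1/j}\cdots e^{\sigma_m/j}\bigr)^j,\label{trotter}\\
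\exp[\sigma_1,\sigma_2]&=\lim_{j\to\infty}
\bigl(e^{\sigma_1/j}e^{\sigma_2/j}e^{-\sigma_1/j}e^{-\sigma_2/j}\bigr)^{j^2}.
\label{commutator}
\end{align}

A \emph{word} is a finite sequence $W=(B_1,\dots,B_m)$ of $n\times n$
matrices, its \emph{letters}. It represents a piecewise constant Jacobian, and
accordingly we set
\[
\Phi_W=\exp\widehat B_m\cdots\exp\widehat B_1,\qquad
J_W(K)=\sum_{j=1}^m\mu(B_j,K).
\]
A word is \emph{skew} if all its letters are skew-symmetric. Skew letters
contribute nothing to $J_W$. Let $\Gamma$ be the closure of the group of
sections $\Phi_W$ with $W$ skew.

\begin{lem}\label{lem.rot}
\textup{(a)} For every $R\in SO(n)$ and $\varepsilon>0$ there is a skew word
$W$ with $\Phi_W(\R^n)=R$ and $|\Phi_W(K)-I_K|<\varepsilon$ for all proper
$K\in X$.

\textup{(b)} If $\sigma$ is a skew-symmetric section that vanishes on $\Gr_k$
for all even $k$, then $\exp\sigma\in\Gamma$.
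\end{lem}

\begin{proof}
Let $\g$ be the set of skew-symmetric sections $\sigma$ with
$e^{t\sigma}\in\Gamma$ for all $t\in\R$. By \eqref{trotter} and
\eqref{commutator}, $\g$ is a closed Lie algebra. It contains $\widehat\Omega$
for every $\Omega\in\so(n)$.

The matrices $\Omega_{ij}=e_je_i^\top-e_ie_j^\top$, $i<j$, form an orthonormal
basis of $\so(n)$ for the inner product
$\langle\Omega,\Omega'\rangle=\frac12\tr\Omega^\top\Omega'$. Compression is
the orthogonal projection of $\so(n)$ onto its subspace $\so(K)$. Therefore,
for any bilinear map $b$ on $\so(K)$ and any orthonormal basis $(\omega_l)$ of
$\so(K)$,
\begin{equation}\label{frame}
\sum_{i<j}b\bigl((\Omega_{ij})_K,(\Omega_{ij})_K\bigr)
=\sum_l b(\omega_l,\omega_l).
\end{equation}
Indeed, the left side does not depend on the orthonormal basis of $\so(n)$,
and we may use one that extends $(\omega_l)$.

\medskip\noindent
\emph{Separation of dimensions.} In $\so(k)$, the matrix
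$(\ad\Omega_{ij})^2\Omega_{12}$ equals $-\Omega_{12}$ when $\{i,j\}$ and
$\{1,2\}$ have exactly one common element, and is zero otherwise. There are
$2(k-2)$ such pairs, and the same count applies to every basis element. By
\eqref{frame}, for every skew-symmetric section $\sigma$,
\[
-\sum_{i<j}\bigl[\widehat\Omega_{ij},[\widehat\Omega_{ij},\sigma]\bigr](K)
=2(\dim K-2)\,\sigma(K).
\]
So $\g$ is invariant under multiplication by any polynomial in $\dim K$. In
particular, it is invariant under multiplication by the indicator function
$\chi_k$ of $\Gr_k$.

Write $R=e^\Omega$ with $\Omega\in\so(n)$. Then
$\exp(\chi_n\widehat\Omega)\in\Gamma$. Hence there are skew words for which
$\Phi_W$ is arbitrarily close to $R$ at $\R^n$ and to the identity elsewhere.
Appending one small skew letter makes the value at $\R^n$ exactly $R$. This
proves (a).

\medskip\noindent
\emph{Separation of subspaces.} Fix an odd $k\ge3$. Let $\mathcal A$ be the
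set of continuous fields of linear maps $Q(K):\so(K)\to\so(K)$, $K\in\Gr_k$,
that send $\chi_k\g$ into itself. It is a closed unital associative algebra
containing every $\ad\widehat\Omega$. Thus it is invariant under
\[
\Delta Q=-\sum_{i<j}
\bigl[\ad\widehat\Omega_{ij},[\ad\widehat\Omega_{ij},Q]\bigr].
\]
By \eqref{frame}, at the point $K$ we have
$\Delta Q=-\sum_l[\ad\omega_l,[\ad\omega_l,Q]]$. This operator is symmetric
and nonnegative for the Hilbert--Schmidt inner product. Its spectrum does not
depend on $K$, as one sees from an isometry $K\to\R^k$. Its kernel consists of
the maps that commute with all $\ad\omega_l$. These are the scalars by Schur's
lemma, since $\so(k,\mathbb C)$ is simple for odd $k\ge3$. It follows that the
orthogonal projection onto the scalars,
\[
Q\longmapsto \frac{\tr Q}{\dim\so(k)}\,\mathrm{Id},
\]
is a polynomial in $\Delta$ with coefficients independent of $K$. Hence it
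preserves $\mathcal A$.

Apply this projection to $Q=\ad\widehat\Omega\,\ad\widehat{\Omega'}$. The
Killing form of $\so(k)$ is a nonzero multiple of the inner product, so
$\mathcal A$ contains the scalar functions
$K\mapsto\langle\Omega_K,\Omega'_K\rangle$. These functions determine the
orthogonal projection onto $\so(K)$, and hence $K$ itself. By the
Stone--Weierstrass theorem, $\mathcal A$ contains all continuous real
functions on $\Gr_k$. Every skew-symmetric section satisfies
\[
\sigma=\sum_{i<j}\langle\sigma,\Omega_{ij}\rangle\,\widehat\Omega_{ij},
\]
so $\chi_k\sigma\in\g$. Summing over odd $k$ proves (b).
\end{proof}

\subsection{The passage from words to limit cycles}\label{ss.real}

A \emph{shear} is a matrix $ab^\top$ with $a\neq0$ and $a\perp b$. A
\emph{stretch} is a matrix $\tau H_q$, where
\[
H_q=2qq^\top-I,\qquad |q|=1,\quad\tau>0 .
\]
Note that $\alpha(H_q)=0$ and $\mu(H_q,K)=2|P_Kq|^2-1$.

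\begin{lem}\label{lem.real}
Let $W$ be a word whose non-skew letters are \textup{(a)} all shears, or
\textup{(b)} all stretches. For every $\varepsilon>0$, some polynomial vector
field on $\R^n$ has a stable cycle such that, for all proper $K\in X$,
\begin{equation}\label{close}
|\Phi(K)-\Phi_W(K)|<\varepsilon,\qquad |J(K)-J_W(K)|<\varepsilon .
\end{equation}
Moreover, $\mu_1(t)<0$ for all $t$ in case \textup{(a)}, and $\alpha(A(t))<0$
for all $t$ in case \textup{(b)}.
\end{lem}

\begin{proof}
\emph{Step 1: a periodic tangent vector.} Let $W=(B_1,\dots,B_m)$. For each
$j$ choose a unit vector $w_j$ with $|e^{B_j}w_j|=1$, as follows. For a skew
letter take any unit vector. For a shear $ab^\top$ take $a/|a|$, which the
shear annihilates. For a stretch use the intermediate value theorem, since
$\exp(\tau H_q)$ expands $q$ and contracts $q^\perp$.

Put $w_{m+1}=w_1$. After each $B_j$ insert a word from
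Lemma~\ref{lem.rot}(a) whose rotation $R$ sends $e^{B_j}w_j$ to $w_{j+1}$. If
the tolerances are small enough, the new word $W'$ satisfies
$|\Phi_{W'}(K)-\Phi_W(K)|<\varepsilon/2$ for proper $K$. Also $J_{W'}=J_W$ and
$\Phi_{W'}(\R^n)w_1=w_1$.

\medskip\noindent
\emph{Step 2: a closed curve.} For each of the $2n$ vectors $\pm e_i$, append
to $W'$ three letters $\Omega,0,-\Omega$, where $\Omega$ is skew and
$e^\Omega w_1$ is that vector. This changes neither $\Phi_{W'}$ nor $J_{W'}$.
Assign consecutive time intervals to all the letters. On the interval of a
letter $B$ put $A_0(t)=\beta(t)B$, where $\beta\ge0$ is smooth, is supported
in the interior of the interval, and has integral one. Extend $A_0$
periodically, with period $T$ equal to the total length. Whatever the lengths,
the quantities $\Phi$ and $J$ computed from $A_0$ equal $\Phi_{W'}$ and
$J_{W'}$.

The solution of $\dot w=A_0w$, $w(0)=w_1$, is smooth, periodic and nowhere
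zero. On the intervals of the appended zero letters it equals $\pm e_i$.
Choose the lengths of these $2n$ intervals so that $\int_0^Tw\,dt=0$. Then
$u_0(t)=\int_0^tw\,ds$ is a closed immersed curve with
$\ddot u_0=A_0\dot u_0$.

In case (a), $\xi^\top A_0(t)\xi=0$ whenever $\xi\perp w(t)$, because
$w=a/|a|$ throughout the interval of a shear $ab^\top$. In case (b),
$\alpha(A_0(t))=0$ for all $t$.

\medskip\noindent
\emph{Step 3: strict inequalities.} With $v=w/|w|$ and a small $\eta>0$, put
\[
A_1=A_0-\eta(I-vv^\top).
\]
Then $\ddot u_0=A_1\dot u_0$, and \eqref{close} holds for $A_1$. In case (a),
$\mu(A_1,v^\perp)=-\eta$. In case (b), $\alpha(A_1)\le-\eta$, since the
compression of $I-vv^\top$ to any plane has trace at least one. All the
required inequalities are now strict. By compactness they survive $C^1$-small
changes of the curve and uniformly small changes of the matrix.

\medskip\noindent
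\emph{Step 4: a vector field.} Since $n\ge3$, there are smooth $T$-periodic
embedded curves $u$ arbitrarily close to $u_0$ in $C^2$
\cite[Chapter~2]{Hir}. The matrix
\[
A_2=A_1+|\dot u|^{-2}(\ddot u-A_1\dot u)\,\dot u^\top
\]
is then uniformly close to $A_1$, and $\ddot u=A_2\dot u$. On a tubular
neighborhood of the curve define
\[
f(u(t)+\rho)=\dot u(t)+A_2(t)\rho,\qquad\rho\perp\dot u(t),
\]
and extend $f$ to $\R^n$ with a smooth cutoff. Then $u$ solves \eqref{local}.
Differentiation in $t$ and in $\rho$ at $\rho=0$ gives $Df(u(t))=A_2(t)$. The
cycle is stable by Lemma~\ref{lem.area}.

Finally, approximate $f$ by a polynomial field in the $C^1$ norm on a ball
containing the cycle. The hyperbolic fixed point of the Poincar\'e map
persists, so the polynomial field has a nearby cycle. Multiplying the field by
a constant close to one restores the period $T$. The new cycle is $C^1$-close
to $u$, and the Jacobian along it is uniformly close to $A_2$. Hence all the
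inequalities remain valid.
\end{proof}

The spectral radius is uniformly continuous on bounded sets of matrices.
Consequently, if $\spr\Phi_W(K)\ge\kappa$ on some family of proper subspaces,
with a constant $\kappa>1$, then for small $\varepsilon$ the cycle of
Lemma~\ref{lem.real} has $\spr\Phi(K)>1$ on that family. By
Lemma~\ref{lem.limit}, it is desynchronized by every coupling whose kernel is
in the family. It remains to find suitable words.

\subsection{The three examples}\label{ss.ex}

\begin{proof}[Proof of Theorem~\ref{thm.stable}\textup{(ii)}]
Let $a_i=(e_i+e_n)/\sqrt2$ and $b_i=(e_i-e_n)/\sqrt2$ for $i<n$. The matrix
\[
M=I-ne_ne_n^\top=\sum_{i<n}\bigl(a_ib_i^\top+b_ia_i^\top\bigr)
\]
is a sum of shears. By \eqref{trotter}, $\exp\widehat M$ is a uniform limit of
sections $\Phi_W$ in which $W$ consists of shears. Every $K\in X$ contains a
nonzero vector orthogonal to $e_n$, and $M_K$ fixes that vector. Thus
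$\spr\exp M_K\ge e$. So some word of shears has $\spr\Phi_W(K)\ge2$ for all
$K\in X$. Apply Lemma~\ref{lem.real}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.diag}\textup{(ii)}]
Concatenate the blocks
\[
\bigl(\tfrac\pi2\Omega_{1j},\ \dots,\ \tfrac\pi2\Omega_{j-1,j},\
H_{e_j}\bigr),\qquad j=1,\dots,n,
\]
and then append the negatives of all the skew letters in reverse order. Call
the result $W$. For $K\in\Gr_k$ with $n/2<k<n$,
\[
J_W(K)=\sum_{j=1}^n\bigl(2|P_Ke_j|^2-1\bigr)=2k-n\ge1 .
\]

Now let $K$ be spanned by $e_{i_1},\dots,e_{i_k}$, where $i_1<\dots<i_k$, and
follow the vector $e_{i_1}$ through the compressed word. The compression of
$\Omega_{ij}$ is zero unless both $e_i$ and $e_j$ lie in $K$. So a block with
$e_j\notin K$ multiplies the vector by $e^{-1}$, and the block $j=i_1$
multiplies it by $e$. At the start of the block $j=i_{l+1}$, the vector is a
multiple of $e_{i_l}$. The rotations with $i<i_l$ fix it, the one with $i=i_l$
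turns $e_{i_l}$ into $e_j$, and those with $i_l<i<j$ are trivial. The stretch
then multiplies the vector by $e$.

After all the blocks the vector is $e^{2k-n}e_{i_k}$. The appended letters
return $e_{i_k}$ to $e_{i_1}$. Hence $\spr\Phi_W(K)\ge e^{2k-n}\ge e$. Both
assertions follow from Lemma~\ref{lem.real}(b).
\end{proof}

In this example, the rotations bring one distinguished line of $K$ to each
stretching direction in turn. A cross product provides a distinguished line in
every $K$, and so allows the same to be done for all subspaces at once.

\begin{proof}[Proof of Theorem~\ref{thm.main}\textup{(ii)}]
Let $X_0\subset X$ be the union of the Grassmannians $\Gr_k$ for which $n-k$
is exceptional. By \eqref{exceptional}, each such $k$ is odd, at least three,
and greater than $n/2$. Lemma~\ref{lem.line} gives a continuous line field
$\ell(K)\subset K$ on $X_0$.

Let $dq$ be the uniform probability measure on $S^{n-1}$. Choose $\delta>0$ so
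that the band $\{q:|q^\top y|<\delta\}$, for a unit vector $y$, has measure at
most $1/(4n)$. Let $\psi:[0,1]\to[0,1]$ be continuous, equal to zero on
$[0,\delta/2]$ and to one on $[\delta,1]$. Let $h(t)=t^{-1}\arctan t$, with
$h(0)=1$.

For $K\in X_0$ and $q\in S^{n-1}$, take a unit vector $y\in\ell(K)$ and put
\[
x=P_Kq,\qquad s=q^\top y=x^\top y,\qquad z=x-sy .
\]
Define
\begin{equation}\label{sigma}
\sigma_q(K)=\frac{\psi(|s|)}{s}\,h\!\left(\frac{|z|}{s}\right)
\bigl(zy^\top-yz^\top\bigr),
\end{equation}
with $\sigma_q(K)=0$ when $s=0$. Since $h$ is even, \eqref{sigma} is unchanged
when $y$ is replaced by $-y$. Thus $\sigma_q(K)\in\so(K)$ is well defined and
jointly continuous in $(q,K)$. Extend it by zero to the rest of $X$. By
Lemma~\ref{lem.rot}(b), $\exp(\pm\sigma_q)\in\Gamma$.

Suppose $|s|\ge\delta$, and choose the sign of $y$ so that $s>0$. If
$z\neq0$, then $\exp\sigma_q(K)$ rotates $y$ towards $z$ through the angle
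$\arctan(|z|/s)$. If $z=0$, it is the identity. In both cases it sends $y$ to
$x/|x|$. Therefore, for either sign of $y$,
\begin{equation}\label{aligned}
\bigl(x^\top e^{\sigma_q(K)}y\bigr)^2=|x|^2\qquad\text{if }|s|\ge\delta .
\end{equation}

Consider the symmetric sections
\[
M_q=e^{-\sigma_q}\widehat H_q\,e^{\sigma_q},\qquad
M=\int_{S^{n-1}}M_q\,dq .
\]
Let $K\in X_0$ have dimension $k$. We have
$y^\top M_q(K)y=2(x^\top e^{\sigma_q(K)}y)^2-1$. By \eqref{aligned}, this
equals $2|P_Kq|^2-1$ outside the band. Inside the band it falls short of that
value by at most $2$. Since $\int|P_Kq|^2dq=k/n$ and $2k-n\ge1$,
\[
y^\top M(K)y\ge\frac{2k}{n}-1-\frac1{2n}\ge\frac1{2n}.
\]
As $M(K)$ is symmetric, it follows that
\begin{equation}\label{unstable}
\spr\exp M(K)\ge e^{1/(2n)}\qquad\text{for all }K\in X_0 .
\end{equation}

Let $\Sigma$ be the closure of the set of sections $\Phi_W$, where the letters
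of $W$ are skew matrices and stretches. It is a closed semigroup containing
$\Gamma$. For $\tau>0$ it contains
\[
\exp(\tau M_q)=e^{-\sigma_q}\exp(\tau\widehat H_q)\,e^{\sigma_q}.
\]
By \eqref{trotter}, it contains the exponential of every finite convex
combination of the $M_q$. Such combinations approximate $M$ uniformly, because
$q\mapsto M_q$ is continuous in the supremum norm. Hence $\exp M\in\Sigma$.

By \eqref{unstable}, some word $W$ of skew letters and stretches has
$\spr\Phi_W(K)\ge e^{1/(4n)}$ for all $K\in X_0$. Lemma~\ref{lem.real}(b) now
gives a polynomial vector field with a cycle on which $\alpha(A(t))<0$ and
which every coupling of exceptional rank desynchronizes.
\end{proof}

\end{document}
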